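# A Short Proof of the Minimax Rate for Density Estimation under Besov IPM Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Uppal, Singh and Póczos on the minimax rate for estimating a Besov density under a Besov integral probability metric (IPM). For the upper bound, we cap the loss by the size of the density class and use the resulting minimum distance estimator. Capping makes the noise sub-Gaussian at every resolution, and Hölder's inequality then gives the rate. One lemma, proved by Cauchy–Schwarz, gives all the lower bounds. The argument also determines the power of $\log n$ in the rate. It recovers the published upper bound whenever that bound is true, and shows that its logarithmic factor is too small in certain boundary cases.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown density $f$ in a class $\mathcal P$ of densities on $\mathbb R^D$. Given a class $\mathcal F$ of bounded measurable *discriminators*, we score an estimate $\hat f$ by the IPM
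$$d(f,\hat f)=\sup_{w\in\mathcal F}\Big|\int w\,(f-\hat f)\Big|.$$
Uppal, Singh and Póczos [12] studied the minimax risk $M$ when $\mathcal P$ and $\mathcal F$ are balls in the Besov spaces $B^{\sigma_g}_{p_g,q_g}$ and $B^{\sigma_d}_{p_d,q_d}$. Write $p'$ for the Hölder conjugate of $p$, and put
$$\alpha=\frac{\sigma_g+\sigma_d}{2\sigma_g+D},\qquad \beta=\frac{\sigma_g+\sigma_d-D/p_g+D/p_d'}{2\sigma_g+D-2D/p_g},\qquad \gamma=\min\{\tfrac12,\alpha,\beta\}.$$
Their main result is that $M$ has order $n^{-\gamma}$ up to logarithms. Precisely, Theorems 4 and 5 of [12] state that, for $\sigma_g\ge D/p_g$,
$$M\gtrsim \max\{n^{-\alpha},\,(\log n/n)^{\beta}\},\tag{1}$$
$$M\lesssim \sqrt{\log n}\,\big(n^{-\alpha}+n^{-\beta}\big)+n^{-1/2}\qquad\text{if }p_d'>p_g.\tag{2}$$

We return to this result for two reasons.

1. Its proof has many parts. The upper bound tunes a threshold and two resolution cutoffs, proves separate moment and large deviation bounds, and divides the thresholded coefficients among four events. The lower bound combines two constructions with Fano's lemma and the Varshamov–Gilbert bound. We replace these steps by four short lemmas.
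2. The bounds (1) and (2) differ by a logarithmic factor, and the discussion in [12] suggests that closing the gap may involve $q_d$ and $q_g$. The short proof shows how these indices enter.

## 2 Set up and Notation

We write $A\lesssim B$ if $A\le CB$ for all large $n$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the wavelets and on all fixed parameters of $\mathcal P$ and $\mathcal F$. For sequences, $|x|$ and the minimum $x\wedge y$ are taken coordinatewise.

### 2.1 Wavelets and Besov Spaces

Fix an orthonormal wavelet basis $\{\psi_\lambda\}$ of $L^2(\mathbb R^D)$ arising from a multiresolution approximation with continuous, compactly supported wavelets [10]. This includes the bases used in [12]. Let $\Lambda_j$ index the wavelets of level $j\ge0$, with the father wavelets counted in level $0$. Wavelets of level $j\ge1$ integrate to zero.

Put $\theta_\lambda(f)=\int f\psi_\lambda$, and let $x_j$ denote the restriction of a sequence $x$ to $\Lambda_j$. For $\sigma\ge0$ and $p,q\in[1,\infty]$, define
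$$\|f\|_{B^\sigma_{p,q}}=\Big\|\big(2^{j(\sigma+D/2-D/p)}\|\theta_j(f)\|_p\big)_{j\ge0}\Big\|_q .$$
In [12] the father coefficients form a separate summand. This changes the norm by at most a factor of $2$, and our proofs apply to either convention.

### 2.2 Formal Problem Statement

Let $\mathcal F$ consist of the bounded functions with $B^{\sigma_d}_{p_d,q_d}$ norm at most $L_d$. Let $\mathcal P$ consist of the densities supported in $[-T,T]^D$ with $B^{\sigma_g}_{p_g,q_g}$ norm at most $L_g$. The minimax risk is
$$M=\inf_{\hat f}\sup_{f\in\mathcal P}\mathbb E\,d(f,\hat f).$$
For the lower bounds, we assume that some $g_0\in\mathcal P$ has norm less than $L_g$ and is bounded away from zero on a cube $Q_0$. The proofs in [12] use both this assumption and the compact support.

We abbreviate
$$p=p_g,\quad q=q_g,\quad r=p_d',\quad u=q_d',\quad a=\sigma_g+\tfrac D2-\tfrac Dp,\quad b=\sigma_d-\tfrac D2+\tfrac Dr.$$
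Then $\beta=(a+b)/(2a)$, and the hypothesis $\sigma_g\ge D/p_g$ reads $a\ge D/2$. The class and the loss correspond, respectively, to the sequence norms
$$\|x\|_G=\big\|(2^{ja}\|x_j\|_p)_j\big\|_q,\qquad \|x\|_*=\big\|(2^{-jb}\|x_j\|_r)_j\big\|_u .$$

## 3 Related Work

Three lines of work bear on the proof.

**Wavelet thresholding.** The argument of [12] extends that of Donoho, Johnstone, Kerkyacharian and Picard [6] for $L^p$ losses. The sequel [13] uses thresholding for contaminated data. Delyon and Juditsky [4] showed that level-dependent thresholds can remove superfluous logarithms.

**Minimum distance and interpolation.** The closest earlier method is Nemirovski's [11] for regression: fit the data in a weak norm subject to the smoothness constraint, then apply an interpolation inequality. Del Álamo, Li and Munk [3] develop this with Besov norms in white noise. The optimal recovery analysis of [5, 7] similarly reduces Gaussian estimation to a deterministic problem on Besov sequence balls. Our exponent $\nu$ below has a counterpart in the critical case of that theory.

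We borrow this general plan, together with the usual triangle inequality for minimum distance estimators (see, e.g., [14]). The ingredient we have not found in earlier work is the capped loss (3), and its use to remove the non-Gaussian tails of empirical coefficients.

**Lower bounds from product priors.** Our lower bound follows Assouad's coordinatewise method [1], applied to the "independent blocks" prior of sparse Gaussian estimation [8]. Liu, Chang and Hu [9] recently used a prior spread over many levels to find the effect of $q_d$ at critical smoothness in a different model, with local privacy.

## 4 Main Results

We make three contributions.

1. We prove (1), and the lower bound $n^{-1/2}$, from a single lemma (Theorem 1).
2. We prove an upper bound that implies (2) for all parameters at which (2) is true (Theorem 2 and Corollary 4).
3. We show that the power of $\log n$ in this upper bound is optimal (Theorem 3).

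### 4.1 Minimax Rates over Besov Spaces

**Theorem 1 (Lower Bound).** *If $\sigma_g\ge D/p_g$, then*
$$M\gtrsim\max\{n^{-1/2},\ n^{-\alpha},\ (\log n/n)^\beta\}.$$

**The capped minimum distance estimator.** Let $Y_\lambda=\frac1n\sum_i\psi_\lambda(X_i)$. The set $\Theta=\{h:\|h\|_G\le2L_g\}$ contains the coefficient sequence of every difference of two densities in $\mathcal P$. Define
$$\rho(x)=\sup_{h\in\Theta}\big\|\,|x|\wedge|h|\,\big\|_*,\qquad \hat f=\operatorname*{argmin}_{g\in\mathcal P}\ \rho\big(\theta(g)-Y\big).\tag{3}$$
Thus $\rho$ charges only for the part of a residual that could be a difference of two signals. An approximate minimizer suffices.

We say there is a *tie* if at least two of $\frac12,\alpha,\beta$ equal $\gamma$. Define
$$\kappa=\frac{\mathbf 1\{\sigma_g=D/p_g\}}{q_g'},\qquad \mu=(1+\kappa)\,\beta\,\mathbf 1\{\gamma=\beta\},\qquad \nu=\Big(\frac1{q_d'}-\frac{1-2\gamma}{q_g}\Big)_+\mathbf 1\{\text{tie}\}.$$

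**Theorem 2 (Upper Bound).** *Let $\sigma_g\ge D/p_g$, $\sigma_g>0$ and $\beta>0$. Then*
$$M\lesssim n^{-\gamma}(\log n)^{\mu+\nu},$$
*with an extra factor $\log\log n$ in the single case $\alpha=\frac12<\beta$, $q_d=1$.*

Without a tie, the bound is as follows.

| Regime | Smallest exponent | Bound |
|---|---|---|
| Parametric | $1/2$ | $n^{-1/2}$ |
| Dense | $\alpha$ | $n^{-\alpha}$ |
| Sparse | $\beta$ | $\big((\log n)^{1+\kappa}/n\big)^\beta$ |

The hypothesis $p_d'>p_g$ of (2) is not needed. When it holds, $p_g<\infty$, so $\sigma_g>0$ automatically. The degenerate case $\beta=0$, where Theorem 1 rules out consistent estimation, is covered by Corollary 4.

### 4.2 Sharpness of the Logarithmic Factors

**Theorem 3.** *Let $\sigma_g\ge D/p_g$, $p_g<\infty$ and $\beta>0$. Then $M\gtrsim n^{-\gamma}(\log n)^{\mu+\nu}$.*

**Corollary 4.** *Let $\sigma_g\ge D/p_g$ and $p_d'>p_g$.*

1. *If $\beta>0$, then (2) holds if and only if $\mu+\nu\le\frac12$. In particular, it holds whenever $\sigma_g>D/p_g$ and there is no tie.*
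2. *If $\beta=0$, then $M\asymp1$ and (2) holds when $q_d'\ge q_g$. Otherwise $M=\infty$.*

Appendices A–C prove Theorems 1 and 2. Appendix D proves sharpness and the corollary.

## 5 Discussion of Results

**Why capping shortens the proof.** Bernstein's inequality gives an empirical coefficient of level $j$ a Gaussian tail up to deviations of order $2^{-jD/2}$. The hypothesis $\sigma_g\ge D/p_g$ says that coefficients in $\Theta$ are at most of this order. So $\rho$ sees only the Gaussian part of the tail, however large $j$ is. There is no threshold or cutoff to tune. There is also no exceptional event to bound separately, as there is in [3, 5].

**Origin of the three regimes.** Interpolating between noise and signal, with weight $t\in[0,1]$ on the noise, bounds the loss at level $j$ by roughly $n^{-t/2}2^{j\varphi(t)}$. Here $\varphi$ is the maximum of two increasing lines, with zeros at $2\alpha$ and near $2\beta$. The best $t$ is the first zero, or $1$ if that comes sooner.

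**Roles of $q_d$ and $q_g$.** These indices affect the power of $\log n$ only at ties and at the endpoint $\sigma_g=D/p_g$. In both situations (2) can fail.

- Take $D=2$, with densities in $B^3_{1,q}$ and discriminators in $B^1_{2,\infty}$. Then $M\asymp n^{-1/2}\log n$. At a tie, about $\log n$ levels contribute equally, whereas the proof in [12] sums them as a geometric series.
- Take $D=1$, with densities in $B^1_{1,\infty}$ and discriminators in $B^{1/3}_{1,q}$. Then $M\asymp n^{-1/3}(\log n)^{2/3}$. At this endpoint the densities are not uniformly bounded, whereas the proof in [12] treats them as bounded.

**Conclusions.** The minimax rate follows from the inequalities of Bernstein, Hölder and Cauchy–Schwarz. For $p_g<\infty$ our bounds match up to constants, apart from one factor of $\log\log n$ that we have not removed. We do not revisit the results of [12] on linear estimators or GANs, nor the performance of thresholding itself.

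## Appendix A: Technical Definitions and Notation

From now on, $\Lambda_j$ retains only the wavelets whose supports meet $[-T,T]^D$. Each level splits into a bounded number of families with disjoint supports. Hence, uniformly in $j$ and $k\in[1,\infty]$,
$$|\Lambda_j|\lesssim2^{jD},\qquad \sum_{\lambda\in\Lambda_j}\psi_\lambda^2\lesssim2^{jD},\qquad \Big\|\sum_{\lambda\in\Lambda_j}x_\lambda\psi_\lambda\Big\|_{L^k}\lesssim2^{jD(1/2-1/k)}\|x\|_k.\tag{4}$$
A cube $Q$ contains the supports of $\gtrsim|Q|2^{jD}$ wavelets of level $j$ once $|Q|2^{jD}$ is large. We also use the standard fact that the wavelet series of an integrable function, summed by levels, converges to it in $L^1$.

If $f,g\in\mathcal P$ and $f-g\in L^2$, then
$$d(f,g)=L_d\,\|\theta(f)-\theta(g)\|_*.\tag{5}$$
To see this, cut off a discriminator $w$ outside a large cube. Parseval's identity gives $\int w(f-g)=\sum_\lambda\theta_\lambda(w)\theta_\lambda(f-g)$. Hölder's inequality within and across levels gives "$\le$", and finite wavelet sums $w$ approach equality. When $\sigma_g\ge D/p$ and $\sigma_g>0$, inequality (7) below shows that $\mathcal P\subset L^2$.

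**Bernstein's inequality** [2, Section 2.8]. *If $W_1,\dots,W_n$ are independent and centered, with $|W_i|\le B$ and $\mathbb EW_i^2\le v$, then for $x>0$,*
$$\Pr\Big(\Big|\frac1n\sum_iW_i\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{2v+2Bx/3}\Big).$$

## Appendix B: Proof of the Lower Bound

We hide one wavelet in each of several blocks. Theorem 1 uses a single level, but allowing several costs one more line and gives Theorem 3 as well. In the lemma, $c_0>0$ is fixed and the other objects may depend on $n$.

**Lemma 5 (Blocks).** *Let $g\in\mathcal P$ have norm at most $L_g-c_0$ and satisfy $g\ge H\ge c_0$ on a cube $Q$. Let $N\ge2$, and let $I$ be a finite nonempty set of positive levels. Suppose that, for each $j\in I$, the cube contains the supports of $NK_j$ wavelets of level $j$, where $K_j\ge1$. If $\delta>0$ satisfies*
$$\delta\,\big\|(2^{ja}K_j^{1/p})_{j\in I}\big\|_q\lesssim1\qquad\text{and}\qquad n\delta^2\lesssim H\log N,\tag{6}$$
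*then $M\gtrsim\delta\,|I|^{1/u}\min_{j\in I}2^{-jb}K_j^{1/r}$.*

*Proof.* After multiplying $\delta$ by a constant, we may assume that the constants in (6) are as small as we wish. Divide the given wavelets of level $j$ into $K_j$ blocks of size $N$. Let $\omega$ select one index $\omega(B)$ from each block $B$, and set
$$f_\omega=g+\delta\sum_B\psi_{\omega(B)}.$$
The perturbation has integral zero, and its Besov norm is the first quantity in (6). By (4), its supremum norm is $\lesssim\delta\sum_{j\in I}2^{jD/2}\lesssim\delta\max_{j\in I}2^{ja}$, which is also small. Therefore $f_\omega\in\mathcal P$ and $f_\omega\ge H/2$ on $Q$.

Given any estimator $\hat f$, let $f_{\hat\omega}$ be a nearest member of this family. Then $d(f_\omega,f_{\hat\omega})\le2d(f_\omega,\hat f)$.

Fix a block $B$ and the selections in all other blocks. Let $P_1,\dots,P_N$ be the laws of the sample under the $N$ choices of $\omega(B)$. The corresponding densities agree off $Q$ and have squared $L^2$ distances at most $2\delta^2$. Hence
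$$\int\Big(\frac{dP_i}{dP_1}\Big)^2dP_1\le\Big(1+\frac{4\delta^2}H\Big)^n\le N^{1/2}.$$
Two applications of Cauchy–Schwarz give
$$\frac1N\sum_iP_i\big(\hat\omega(B)=i\big)\le\frac{N^{1/4}}N\sum_iP_1\big(\hat\omega(B)=i\big)^{1/2}\le N^{-1/4}<\frac67.$$

Now draw $\omega$ uniformly, and let $e_j$ be the fraction of level-$j$ blocks on which $\hat\omega$ is wrong. We have shown that $\mathbb Ee_j\ge1/7$. Since $e_j\le1$, the coefficient error at level $j$ has $\ell^r$ norm at least $\delta K_j^{1/r}e_j$. By (5) and Hölder's inequality,
$$d(f_\omega,f_{\hat\omega})\gtrsim\delta\Big(\min_{j\in I}2^{-jb}K_j^{1/r}\Big)|I|^{1/u-1}\sum_{j\in I}e_j .$$
Taking expectations completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $g=g_0$, $Q=Q_0$, constant $H$, and $I=\{j\}$. Each row below satisfies (6).

| $\delta$ | Level $j$ | $K_j$ | $N$ | Order of $\delta2^{-jb}K_j^{1/r}$ |
|---|---|---|---|---|
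| $n^{-1/2}$ | large and fixed | $1$ | $2$ | $n^{-1/2}$ |
| $n^{-1/2}$ | $2^{-j(\sigma_g+D/2)}\asymp\delta$ | $\asymp2^{jD}$ | $2$ | $n^{-\alpha}$ |
| $\sqrt{\log n/n}$ | $2^{-ja}\asymp\delta$ | $1$ | $\asymp2^{jD}$ | $(\log n/n)^\beta$ |

The last column gives the three bounds. ∎

## Appendix C: Proof of the Upper Bound

Fix $f\in\mathcal P$, and let $\xi=Y-\theta(f)$ be the noise. The analysis uses a moment order $m\in[2,\infty)$, which plays no part in the estimator. The constants in the following three lemmas do not depend on $f$, $j$, $m$ or $t$. Put
$$\beta_m=\frac{a+b}{2(a+D/m)},\qquad \varphi(t)=\max\Big\{\big(\sigma_g+\tfrac D2\big)(t-2\alpha),\ \big(a+\tfrac Dm\big)(t-2\beta_m)\Big\}.$$
The value $\varphi(0)=-\min\{\sigma_g+\sigma_d,\,a+b\}$ is negative and does not depend on $m$.

**Lemma 6 (Interpolation).** *For $x\in\mathbb R^{\Lambda_j}$ and $t\in[0,1]$,*
$$2^{-jb}\|x\|_r\lesssim2^{j\varphi(t)}\big(2^{-jD/m}\|x\|_m\big)^t\big(2^{ja}\|x\|_p\big)^{1-t}.$$

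*Proof.* Let $1/k=t/m+(1-t)/p$. By Hölder's inequality,
$$\|x\|_r\le|\Lambda_j|^{(1/r-1/k)_+}\|x\|_k\le|\Lambda_j|^{(1/r-1/k)_+}\|x\|_m^t\|x\|_p^{1-t}.$$
This gives the claim with exponent $\max\{E,\ E+D/r-D/k\}$, where $E=tD/m-(1-t)a-b$. The first entry equals $(a+D/m)(t-2\beta_m)$, and the second equals $(\sigma_g+D/2)(t-2\alpha)$. ∎

Taking $t=0$ shows that the tails of sequences in $\Theta$ are uniformly small in $\|\cdot\|_*$. So $\theta(\mathcal P)$ has a finite $1/n$-net in this norm. We take the minimum in (3) over such a net, which ensures that $\hat f$ exists and is measurable.

**Lemma 7 (Minimum distance).** $d(f,\hat f)\lesssim\rho(\xi)+1/n$.

*Proof.* The functional $\rho$ is even. It is subadditive because $|x+y|\wedge|h|\le(|x|\wedge|h|)+(|y|\wedge|h|)$. Also $\rho(x)\le\|x\|_*$, with equality for $x\in\Theta$ (take $h=x$). Therefore
$$\|\theta(\hat f)-\theta(f)\|_*=\rho\big(\theta(\hat f)-\theta(f)\big)\le\rho\big(\theta(\hat f)-Y\big)+\rho(\xi)\le2\rho(\xi)+1/n.$$
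Now apply (5). ∎

For $\lambda\in\Lambda_j$, define the capped noise $\zeta_\lambda=|\xi_\lambda|\wedge(2L_g2^{-jD/2})$. Set
$$Z_j=2^{-jD/m}\|\zeta_j\|_m,\qquad \varepsilon=\sqrt{m^{1+\kappa}/n}.$$

**Lemma 8 (Capped noise).** *For every $j\ge0$, $(\mathbb EZ_j^m)^{1/m}\lesssim\varepsilon$.*

*Proof.* Let $v_\lambda=\int\psi_\lambda^2f$. Bernstein's inequality applies to $\xi_\lambda$ with $B\lesssim2^{jD/2}$. For $x$ below the cap, $Bx\lesssim1$. For larger $x$, the event $\{\zeta_\lambda>x\}$ is empty. So for all $x>0$,
$$\Pr(\zeta_\lambda>x)\le2\exp\Big(-\frac{nx^2}{C(1+v_\lambda)}\Big).$$
Integrating this tail, and enlarging $C$ as needed, gives $\mathbb E\zeta_\lambda^m\le(Cm/n)^{m/2}(1+v_\lambda^{m/2})$.

Since $\psi_\lambda^2$ is a probability density, Jensen's inequality gives $v_\lambda^{m/2}\le\int\psi_\lambda^2f^{m/2}$. Summing over $\lambda$ and using (4),
$$\mathbb EZ_j^m\le(Cm/n)^{m/2}\big(1+\|f\|_{L^{m/2}}^{m/2}\big).$$
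Finally, let $k=pm$. Compact support, (4) and Hölder's inequality give
$$\|f\|_{L^{m/2}}\lesssim\|f\|_{L^k}\lesssim\sum_j2^{jD(1/2-1/k)}\|\theta_j(f)\|_p\le L_g\big\|(2^{-j(\sigma_g-D/p+D/k)})_j\big\|_{q'}\lesssim m^\kappa,\tag{7}$$
where the last step sums a geometric series. ∎

*Proof of Theorem 2.* By Lemma 7, it suffices to bound $\mathbb E\rho(\xi)$. Let $h\in\Theta$, and put $x=|\xi|\wedge|h|$ and $s_j=2^{ja}\|h_j\|_p$. Then $\|s\|_q\le2L_g$. Since $a\ge D/2$, we also have $x\le\zeta$. Lemma 6 gives
$$2^{-jb}\|x_j\|_r\lesssim2^{j\varphi(t)}Z_j^t\,s_j^{1-t}\qquad(0\le t\le1).\tag{8}$$
Bound $s_j$ by $2L_g$ and the $\ell^u$ norm by the sum. Choosing a deterministic $t$ for each level and applying Lemma 8, we obtain
$$\mathbb E\rho(\xi)\lesssim\sum_{j\ge0}\ \min_{0\le t\le1}\varepsilon^t2^{j\varphi(t)}.\tag{9}$$

If $\gamma<\beta$, fix $m$ so large that $\beta_m>\gamma$. If $\gamma=\beta$, take $m=\log n$. In both cases, $\tau=2\min\{\gamma,\beta_m\}$ satisfies
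$$\varphi(\tau)\le0,\qquad \tau=2\gamma-O(1/\log n),\qquad \varepsilon^\tau\asymp n^{-\gamma}(\log n)^\mu .$$

*Parametric regime.* Here $\tau=1$ and $\varphi(1)<0$. Taking $t=1$ in (9) gives $O(\varepsilon)$.

*Dense and Sparse regimes.* Here $\tau$ is the zero of one of the two lines defining $\varphi$. It stays bounded away from $0$, from $1$, and from the zero of the other line. The slopes are bounded and at least $D/2$. So there is a fixed $\eta>0$ such that $\varphi(t)=A(t-\tau)$ on $[\tau-\eta,\tau+\eta]\subset[0,1]$, with $A\ge D/2$. Taking $t=\tau\pm\eta$ bounds (9) by two geometric series:
$$\varepsilon^\tau\sum_j\min\big\{(\varepsilon2^{jA})^{\eta},\ (\varepsilon2^{jA})^{-\eta}\big\}\lesssim\varepsilon^\tau .$$

*Ties.* Choose $J\asymp\log n$ with $2^{J\varphi(0)}\le n^{-1/2}$. By (8) with $t=0$, the levels $j\ge J$ contribute $O(n^{-1/2})$. For $j<J$, use (8) with $t=\tau$, followed by Hölder's inequality across levels:
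$$\big\|(Z_j^\tau s_j^{1-\tau})_{j<J}\big\|_u\le J^{(1/u-\tau/m-(1-\tau)/q)_+}\,\big\|(Z_j)_{j<J}\big\|_m^\tau\,\|s\|_q^{1-\tau}.$$
Lemma 8 gives $\mathbb E\|(Z_j)_{j<J}\|_m^\tau\lesssim J^{\tau/m}\varepsilon^\tau$. Hence
$$\mathbb E\rho(\xi)\lesssim\varepsilon^\tau J^{\max\{1/u-(1-\tau)/q,\ \tau/m\}}+n^{-1/2}.$$
If $\gamma=\beta$, the exponent of $J$ is $\nu+O(1/\log n)$, as required. Otherwise $\alpha=\frac12<\beta$ and $\tau=1$. For $u<\infty$, taking the fixed $m$ to be at least $u$ makes the exponent $1/u=\nu$. For $u=\infty$, take $m=\log\log n$ instead. Then $J^{1/m}\lesssim1$ and $\varepsilon\le n^{-1/2}\log\log n$. ∎

**Remark.** Without a tie, a more explicit estimator attains the same bound. Let $R_j=L_g2^{-ja}$. Clip the entries of $Y_j$ to $[-R_j,R_j]$, then take the $\ell^m$-nearest point in the $\ell^p$ ball of radius $R_j$. The resulting error $x$ satisfies $\|x_j\|_m\le2\|\zeta_j\|_m$ and $\|x_j\|_p\le2R_j$, which is all that the derivation of (9) uses. Unlike (3), this estimate need not be a density.

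## Appendix D: Proofs of Theorem 3 and Corollary 4

At the endpoint $\sigma_g=D/p_g$, a density can be large on a small cube, which raises the noise there.

**Lemma 9.** *For each fixed $\eta>0$, there are $g$ and $Q$ as in Lemma 5 with $H\asymp(\log n)^\kappa$ and $|Q|\gtrsim n^{-\eta}$.*

*Proof.* If $\kappa=0$, use $g_0$ and $Q_0$. Otherwise $a=D/2$. A mother wavelet $\psi$ is continuous and nonzero with mean zero, so $\psi\ge c>0$ on some cube. Fix a large integer $k$. We can successively choose nested cubes $Q_i\subset Q_{i-1}$ of side $\asymp2^{-ik}$, and wavelets $\psi_{\lambda_i}$ of level $ik$, so that $\Psi_i=2^{-ikD/2}\psi_{\lambda_i}$ is supported in $Q_{i-1}$ and is at least $c$ on $Q_i$.

Let $\ell=\lfloor\eta\log_2n/(kD)\rfloor$ and $S=\ell^{-1/q}\sum_{i=1}^\ell\Psi_i$. Then $S$ has integral zero and Besov norm $1$, and $S\ge c\,\ell^\kappa$ on $Q_\ell$. At any point only the last nonzero summand can be negative, so $S\ge-\|\psi\|_\infty$. Take $Q=Q_\ell$ and $g=g_0+c'S$ for a small constant $c'>0$. ∎

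*Proof of Theorem 3.* **Case $\gamma<\beta$.** If $\nu=0$, Theorem 1 suffices. Otherwise $\sigma_d=D/2$, so $b=D/r$ and $\nu=1/u$. Apply Lemma 5 to $g_0$ with
$$N=2,\qquad K_j\asymp2^{jD},\qquad \delta=n^{-1/2},\qquad I=\{j:n^{1/2}\le2^{j(2\sigma_g+D)}\le n\}.$$
Condition (6) holds and $2^{-jb}K_j^{1/r}\asymp1$. Hence $M\gtrsim n^{-1/2}(\log n)^{1/u}$.

**Case $\gamma=\beta$.** Take $g,Q,H$ from Lemma 9 with $\eta$ small. Put $N=\lceil n^\eta\rceil$ and $\delta=\sqrt{H\log n/n}$. The second condition in (6) holds, and $\delta^{2\beta}\asymp n^{-\gamma}(\log n)^\mu$.

If $\nu=0$, use one level, with $2^{-ja}\asymp\delta$ and $K_j=1$. The cube contains enough wavelets provided $2\eta<D/(2a)$. Lemma 5 gives $M\gtrsim\delta^{2\beta}$.

If $\nu>0$, there is a tie. It must include $\alpha=\beta$, because $\alpha>\frac12$ implies $b>0$ and hence $\beta>\frac12$. Equating
$$2\alpha=\frac{a+b+D/p-D/r}{a+D/p}\qquad\text{and}\qquad2\beta=\frac{a+b}a$$
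gives $2\beta=1-p/r$ and $b=-ap/r$. Fix $y_0,y_1$ with $\frac1{2\sigma_g+D}<y_0<y_1<\frac1{2a}$, and set
$$I=\{j:n^{y_0}\le2^j\le n^{y_1}\},\qquad K_j=\big\lceil(\delta2^{ja}|I|^{1/q})^{-p}\big\rceil .$$
By the choice of $y_1$, the quantity being rounded tends to infinity uniformly on $I$. So the first condition in (6) holds. By the choice of $y_0$, for small $\eta$,
$$K_j2^{-jD}\lesssim\big(\delta2^{j(\sigma_g+D/2)}\big)^{-p}\lesssim n^{-3\eta}.$$
Thus $NK_j=o(|Q|2^{jD})$, and the cube contains enough wavelets. Lemma 5 gives
$$M\gtrsim\delta|I|^{1/u}\big(\delta|I|^{1/q}\big)^{-p/r}=\delta^{2\beta}|I|^\nu.$$
Since $|I|\asymp\log n$, this is the claim. ∎

*Proof of Corollary 4.* Suppose $\beta>0$. If $\min\{\alpha,\beta\}>\frac12$, then $\mu=\nu=0$ and Theorem 2 gives (2). Otherwise the right side of (2) has order $n^{-\gamma}\sqrt{\log n}$, and Theorems 2 and 3 give the equivalence. The factor $\log\log n$ does not affect this, since it occurs only when $\mu+\nu=0$. If $\sigma_g>D/p_g$ and there is no tie, then $\mu+\nu\le\gamma\le\frac12$.

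Suppose $\beta=0$, so that $r=\infty$ and $-b=a=D/2$. If $u\ge q$, then $\|\cdot\|_*\le\|\cdot\|_G$. Hence $M\lesssim1$, and Theorem 1 gives $M\asymp1$.

If $u<q$, choose wavelets $\psi_{\lambda_i}$ at distinct positive levels $j_i$, with disjoint supports in $Q_0$. Choose $z\in\ell^q\setminus\ell^u$ with small $\ell^q$ norm. Then $g=g_0+\sum_iz_i2^{-j_iD/2}\psi_{\lambda_i}$ lies in $\mathcal P$ and satisfies $g\ge g_0/2$. By (5), $d(g,g_0)=\infty$. Every estimate is therefore infinitely far from $g$ or from $g_0$. The two sample laws are not mutually singular, so $M=\infty$. ∎
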